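\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\e}{\varepsilon}
\newcommand{\trend}{\textnormal{\texttt{TrendExp}}}
\newcommand{\duel}{\textnormal{\texttt{Duel}}}
\newcommand{\pbio}{\textnormal{\texttt{ProxyBIO}}}

\title{Delayed Bandits: Intermediate Observations Help\\ Exactly When the Loss Model Is Online Learnable}
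\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $K$-armed bandit with intermediate observations, each action immediately produces a state, and its loss arrives $d$ rounds later. We determine the minimax regret, up to logarithmic factors, for an arbitrary state space and every nondegenerate class $\cF$ of maps from states to mean losses. The class may be wrong by an unknown amount $\e$. Over $T$ rounds with adversarial action-state mappings, the rate is
\[
\sqrt{KT}+\sup_{0<\gamma\le1}\gamma\sqrt{d\,\min\{T,\ d\,\fat_\gamma(\cF)\}}+\e\sqrt{dT},
\]
where $\fat_\gamma$ is the sequential fat-shattering dimension. For a correct model this gives a dichotomy. If $\cF$ is online learnable, the leading $\sqrt T$ term is bounded independently of the delay. Otherwise the regret is $\Omega(\sqrt{dT})$, as it is without intermediate observations. For bounded linear and kernel models of any dimension, the cost of delay is of order $d$. The upper bound rests on a bandit algorithm that accepts any proxy for the delayed loss and pays only for its squared distance from the mean loss. The characterization extends to switching regret and to known non-uniform delays.
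\end{abstract}

\section{Introduction}

A decision maker who waits for an outcome usually sees something in the meantime. A physician sees a scan long before knowing whether the patient recovers. A recommender sees a browsing session long before knowing whether the user renews. Such observations are rich, and the same one rarely occurs twice. They can be used only through a model that links them to the outcome. That model has to be learned from the delayed outcomes themselves, and it is seldom exactly right.

Without intermediate observations, a $K$-armed adversarial bandit with delay $d$ has minimax regret $\widetilde\Theta(\sqrt{KT}+\sqrt{dT})$ \citep{cesa2019,zimmert2020}. \citet{esposito2023} asked when intermediate observations reduce the second term. They considered $S$ possible observations, called states. If each state has a fixed loss distribution, they obtain regret $\widetilde O(\sqrt{(K+\min\{S,d\})T}+d\sqrt S)$. If the losses are adversarial, they show that $\sqrt{dT}$ is unavoidable. These results show no benefit once there are more than $d$ states, and they do not cover models that are approximately correct.

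We answer the question for every state space and every model class $\cF$. Suppose that some $f\in\cF$ predicts the mean loss from the state to within $\e$. We show that, up to logarithmic factors, the minimax regret is
\begin{equation}\label{eq:rate}
\sqrt{KT}+\fC_\cF(T,d)+\e\sqrt{dT},
\qquad
\fC_\cF(T,d)=\sup_{0<\gamma\le1}\gamma\sqrt{d\,\min\{T,\ d\,\fat_\gamma(\cF)\}}.
\end{equation}
Here $\fat_\gamma$ is the sequential fat-shattering dimension, whose finiteness at every scale characterizes online learnability \citep{rakhlin2015}. The only exceptions are degenerate classes that specify the loss in advance up to shift and scale. Corollary~\ref{cor:main} is the formal statement. The table gives some instances.

\begin{center}
\begin{tabular}{ll}
\toprule
Model of the mean loss & Order of $\fC_\cF(T,d)$\\
\midrule
Bounded linear or kernel model, any dimension & $d$\\
Lipschitz on $[0,1]^p$, $p\le2$ & $d$\\
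Lipschitz on $[0,1]^p$, $p>2$ & $d^{1/2+1/p}\,T^{1/2-1/p}$\\
Any function of $S$ states & $\min\{d\sqrt S,\sqrt{dT}\}$\\
Binary, Littlestone dimension $L$ & $\min\{d\sqrt L,\sqrt{dT}\}$\\
Thresholds on $[0,1]$ & $\sqrt{dT}$\\
\bottomrule
\end{tabular}
\end{center}

The statistical cost of estimating $f$ does not appear in \eqref{eq:rate}. For Lipschitz models, for example, the cumulative estimation error is of order $T^{(p+1)/(p+2)}$, yet the regret is $O(\sqrt T)$ for fixed $K$ and $d$. Also, misspecification costs $\e\sqrt{dT}$, whereas trusting the model can cost $\e T$. The stochastic and adversarial regimes are the endpoints $\e=0$ and $\e=1$, and one algorithm attains the rate for all $\e$.

\paragraph{Related work.}
Intermediate observations were studied by \citet{mann2019} with full information and by \citet{vernade2020} in nonstationary bandits. The closest work is \citet{esposito2023}. Our finite-state rate is below their $\Omega(\sqrt{\min\{S,d\}T})$ bound. There is no conflict, because that bound is proved in a relaxed model with losses correlated across rounds. With independent losses they prove $\Omega(\min\{d\sqrt S,\sqrt{dT}\})$, and our lower bound builds on that construction. \citet{baghi2026} uses a known action-state matrix to reduce the dependence on $K$, with the delay term remaining $\sqrt{dT}$. She also gives a lower bound for drifting losses by essentially the construction in Lemma~\ref{lem:easy}(c). \citet{mcdonald2023} use progressively revealed feedback in a Bayesian model.

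Hints for delayed losses were studied by \citet{flaspohler2021} with full information. For bandits with hint vectors $\tilde\ell_t$, \citet{baron2024} prove regret $\widetilde O((KT+d\sum_t\min\{1,\|\ell_t-\tilde\ell_t\|_2\})^{1/2})$ when $T\ge256Kd^4$. This bound is linear in the errors and counts noise as error, so it can be of order $\sqrt{dT}$ even when the hints equal the mean losses. They ask whether their bounds can be improved for small errors. Theorem~\ref{thm:proxy} does so for this hint model. In online convex optimization with gradient feedback, \citet{esposito2026} obtain bounds with squared hint errors by regularizing toward past iterates. Like them, we absorb errors with negative quadratic terms. Our proxies, however, come after the action, concern only that action, and are compared with the mean loss.

Sequential dimensions govern undelayed online regression \citep{rakhlin2014,daskalakis2022}. We use the covering construction of \citet{littlestone1988}, \citet{bendavid2009} and \citet{rakhlin2015}, and a rounded version of the scaled Littlestone trees of \citet{attias2023}. Interleaved learners and block lower bounds go back to \citet{weinberger2002}. Other borrowed tools are credited where they are used.

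\paragraph{Paper structure.}
Section~\ref{sec:def} defines the problem and Section~\ref{sec:alg} the algorithm. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds. Section~\ref{sec:ex} contains examples and extensions, and Section~\ref{sec:future} lists open questions. The longer proofs are in the appendices.

\section{Problem definition}\label{sec:def}

Let $2\le K\le T$ and $1\le d\le T$. The learner knows these integers, a set $\cS$ of states, and a nonempty class $\cF\subseteq[0,1]^\cS$. An \emph{instance} is fixed before play. It consists of mappings $s_t:[K]\to\cS$ and independent random loss vectors $\ell_t\in[0,1]^K$ with means $\mu_t$, for $t\in[T]$. In round $t$ the learner picks $A_t\in[K]$ and sees $S_t=s_t(A_t)$. It sees $Y_t=\ell_t(A_t)$ at the end of round $t+d$. The regret against a set $\Pi\subseteq[K]^T$ of action sequences is
\[
R_T(\Pi)=\E\sum_{t=1}^T\mu_t(A_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\mu_t(\pi_t).
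\]
We write $R_T$ when $\Pi$ consists of the $K$ constant sequences.

An instance is \emph{$\e$-accurate}, for $\e\in[0,1]$, if some $f\in\cF$ satisfies $|\mu_t(a)-f(s_t(a))|\le\e$ for all $t$ and $a$. The error may come from the class, from drift, or from an effect of the action that bypasses the state. Our upper bound uses the finer quantity
\[
\cE=\inf_{f\in\cF}\sum_{t=1}^T\max_a\bigl(\mu_t(a)-f(s_t(a))\bigr)^2\le\e^2T.
\]
Let $V$ be the minimax value of $R_T$ over $\e$-accurate instances. Let $V_\Gamma$ be the corresponding value against sequences with at most $\Gamma$ constant pieces, so that $V_1=V$. The stochastic losses of \citet{esposito2023} are $0$-accurate for $\cF=[0,1]^{[S]}$, and their adversarial losses are $1$-accurate. Our upper bounds also cover random mappings, by conditioning on them. If both mappings and losses are i.i.d., the problem is a stochastic bandit, where delay is already additive \citep{joulani2013}.

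Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

\paragraph{Nondegenerate classes.}
For a finitely supported distribution $P$ on $\cS$, write $f(P)=\E_{s\sim P}f(s)$. Define
\[
\omega=\omega(\cF)=\sup_{f,g\in\cF}\ \sup_{P,P'}\ \min\{f(P)-f(P'),\ g(P')-g(P)\}\in[0,1].
\]
We call $\cF$ \emph{nondegenerate} if $\omega>0$. This means that two of its members disagree about which of two distributions is better.

If $\omega=0$, there is nothing to learn. The members of $\cF$, viewed as linear functionals on finitely supported signed measures of total mass zero, never take opposite signs. Hence they all have the form $af_0+a'$ for a single $f_0$, with $a\ge0$. When $\e=0$, an undelayed bandit algorithm fed with the rescaled values $f_0(S_t)$ then has regret $\widetilde O(\sqrt{KT})$ for every delay.

\paragraph{Dimensions.}
Consider a complete binary tree whose internal nodes carry pairs $(s,y)\in\cS\times\mathbb R$. It is \emph{$\gamma$-shattered} if every root-to-leaf path has some $f\in\cF$ with $f(s)\ge y+\gamma/2$ at its right turns and $f(s)\le y-\gamma/2$ at its left turns. The supremum of the depths of such trees is $\fat_\gamma=\fat_\gamma(\cF)$.

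We also need trees that fix function values. Let $\alpha=(10T)^{-4}$ and $\cY=\{0,\alpha,2\alpha,\dots,1\}$, and let $\bar f$ be $f$ rounded down to $\cY$. In an \emph{exact tree with gap $\gamma$}, the nodes carry triples $(s,y^-,y^+)\in\cS\times\cY^2$ with $y^+-y^-\ge\gamma$. Every path must have some $f\in\cF$ with $\bar f(s)=y^+$ at its right turns and $\bar f(s)=y^-$ at its left turns. Let $L_\gamma=L_\gamma(\cF)$ be the supremum of the depths, with $L_\gamma(\emptyset)=-1$.

A \emph{predictor} $g$ reads a sequence of states and outputs $g_t\in[0,1]$ after reading the $t$-th one. The following lemma is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:dim}
Let $\gamma>\alpha$ and let $m\ge1$ be an integer.
\begin{enumerate}
\item[(a)] $L_\gamma\le\fat_{\gamma-\alpha}$.
\item[(b)] There is a set of at most $(1+m|\cY|)^{\min\{m,L_\gamma\}}$ predictors such that, for every $f\in\cF$ and all states $S_1,\dots,S_m$, one of them has $|g_t-\bar f(S_t)|<\gamma$ for all $t\le m$.
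\item[(c)] If $m\le\fat_{3\gamma}$, then $L_\gamma\ge m/\log_2(1+m|\cY|)$.
\end{enumerate}
\end{lemma}

\section{Algorithm}\label{sec:alg}

A \emph{batched game} is played on $T'\le T$ of the rounds. They are divided into successive batches $B_1,\dots,B_n$ of size at most $b$, where $b\le2T$. The losses of a batch are delivered after it ends and before the next batch begins.

To handle delay $d$, cut time into blocks of length $d$. The odd blocks form a batched game with $b=d$, and so do the even blocks. Our algorithm \pbio{} plays these two games separately. In each game, the forecaster \duel{} turns the state $S_t$ into a proxy $h_t\in[0,1]$, and the bandit algorithm \trend{} uses that proxy.

\paragraph{The bandit algorithm.}
Index the sequences in $\Pi$ by $i\in[N]$, with $N\ge2$, and let $\pi_t(i)$ be the action of sequence $i$ in round $t$. Between batches, \trend{} (Algorithm~\ref{alg:trend}) updates exponential weights $q_j$ on the true losses, as in Exp4 \citep{auer2002}. Its learning rate is set from observed mixability gaps $G_j$, following AdaHedge \citep{derooij2014}. Within a batch it multiplies $q_j$ by $1+v_t$, where the tilt $v_t$ is a moving average of the regret measured with the proxies.

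\begin{algorithm}[ht]
\caption{\trend}\label{alg:trend}
\begin{algorithmic}
\State $U_1=8b\ln N$
\For{$j=1,\dots,n$}
\State Set $\eta_j=(\ln N)/U_j$, \ $q_j(i)\propto\exp\bigl(\eta_j\sum_{k<j}\hat R_k(i)\bigr)$, \ and $v=0\in\mathbb R^N$
\For{$t\in B_j$}
\State Set $v_t=v$, \ $w_t(i)\propto q_j(i)(1+v_t(i))$, \ and $p_t(a)=\sum_{i:\pi_t(i)=a}w_t(i)$
\State Draw $A_t\sim p_t$, observe $S_t$, and obtain the proxy $h_t$
\State Set $z_t(i)=1-\one[\pi_t(i)=A_t]/p_t(A_t)$
\State Set $v(i)=\bigl(1-\frac1{4b}\bigr)v_t(i)+16\eta_jh_tz_t(i)$, clipped to $[-\frac12,\frac12]$
\EndFor
\State Receive $(Y_t)_{t\in B_j}$ and set $\hat R_j(i)=\sum_{t\in B_j}Y_tz_t(i)$
\State Set $G_j=\eta_j^{-1}\ln\sum_iq_j(i)e^{\eta_j\hat R_j(i)}$ \ and \ $U_{j+1}=\max\{U_j,\ G_1+\dots+G_j\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{The forecaster.}
Let $J\ge1$ be the smallest integer with $4^J\ge b$, and let $\gamma_k=2^{-k}$. Thus $1/(4b)\le\gamma_J^2\le1/b$. For each scale $\gamma\in\{\gamma_1,\dots,\gamma_J\}$, let $\cN_\gamma$ be the finite set given by Lemma~\ref{lem:dim}(b) with gap $3\gamma/4$ and $m=T$. Since $\alpha\le\gamma/4$, every $f\in\cF$ is tracked to within $\gamma$ on every state sequence by some member of $\cN_\gamma$. By Lemma~\ref{lem:dim}(a),
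\begin{equation}\label{eq:cover}
\ln|\cN_\gamma|\le C\,\fat_{\gamma/2}\ln T.
\end{equation}

The predictors read the states of the batched game, and $g_t$ now denotes the output of $g$ in round $t$. At each scale, \duel{} keeps a distribution $\nu_j$ on $\cN_\gamma$, initially uniform. After batch $j$ it compares every pair of predictors on the rounds where they clearly disagree:
\begin{gather*}
\chi_t(g,g')=\operatorname{sign}(g_t-g'_t)\,\one\bigl[|g_t-g'_t|\ge8\gamma\bigr],\qquad
Z_j(g,g')=\frac1{\gamma b}\sum_{t\in B_j}\chi_t(g,g')\Bigl(Y_t-\frac{g_t+g'_t}2\Bigr),\\
\nu_{j+1}(g)=\nu_j(g)\sum_{g'}\nu_j(g')\,\frac2{1+e^{-Z_j(g,g')}}.
\end{gather*}
Since $Z_j$ is antisymmetric, $\nu_{j+1}$ is again a distribution. This is a sequential form of estimation by pairwise tests \citep{birge2006}.

In round $t\in B_j$, let $\hat g^{\,k}_t$ be a median of $g_t$ under the distribution $\nu_j$ at scale $\gamma_k$. The scales are combined in the manner of \citet{lepski1990}. Put $I_{t,0}=[0,1]$ and $I_{t,k}=[\hat g^{\,k}_t-9\gamma_k,\ \hat g^{\,k}_t+9\gamma_k]$. The proxy $h_t$ is the midpoint of $I_{t,0}\cap\dots\cap I_{t,k}$ for the largest $k\le J$ such that this set is nonempty.

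\section{Regret Analysis}\label{sec:upper}

In a batched game, sums run over its $T'$ rounds. We measure the proxies by
\[
\Err=\E\sum_t\bigl(h_t-\mu_t(A_t)\bigr)^2.
\]
The first result makes no assumption about the instance or about how the proxies are computed from the observations.

\begin{theorem}\label{thm:proxy}
In a batched game with any proxies $h_t\in[0,1]$, the regret of \trend{} against $\Pi$ is at most
\[
114\sqrt{KT'\ln N}+84\sqrt{b\,\Err\,\ln N}+16\,b\ln N.
\]
\end{theorem}

The proof is in Appendix~\ref{app:proxy}. Its idea is as follows. If the weights stay fixed during a batch, the potential can grow by about $\eta\hat R^2$. A persistent trend makes this as large as $\eta b^2$, which is the origin of the usual $\sqrt{dT}$. The tilt follows the trend and earns this amount back. Its large step size and its decay also produce a surplus of order $\sum_tv_t^2/(\eta b)$. A proxy bias $\delta_t$ costs $|v_t\delta_t|$, and the surplus reduces this to order $\eta b\delta_t^2$. The noise in the losses enters only through martingales, so it is never multiplied by $b$.

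The second result bounds the error of the forecaster. It is proved in Appendix~\ref{app:duel}.

\begin{theorem}\label{thm:duel}
In a batched game, for any rule that chooses the actions, the proxies of \duel{} satisfy
\[
\Err\le C\Bigl(\frac{T'}b+\cE+\sum_{k=1}^J\gamma_k^2\min\bigl\{T',\ b\,\fat_{\gamma_k/2}\ln T\bigr\}\Bigr).
\]
In particular, $b\,\Err\le C\bigl(T'+b\,\cE+\fC_\cF(T',b)^2\ln^2T\bigr)$.
\end{theorem}

Together the two theorems explain why estimation rates are absent from \eqref{eq:rate}. By Theorem~\ref{thm:proxy}, errors below $b^{-1/2}$ cost no more than the bandit term. At a larger scale $\gamma$, one batch already has room for the $\gamma^{-2}$ samples needed to overcome the noise.

\begin{theorem}\label{thm:upper}
On every instance, and without knowing $\cE$, \pbio{} satisfies
\[
R_T(\Pi)\le C\sqrt{\ln N}\,\Bigl(\sqrt{KT}+\fC_\cF(T,d)\ln T+\sqrt{d\,\cE}\Bigr)+Cd\ln N.
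\]
\end{theorem}
\begin{proof}
Substitute Theorem~\ref{thm:duel} into Theorem~\ref{thm:proxy} with $b=d$. Then add the regrets of the two games against a common comparator.
\end{proof}

\duel{} is not computationally efficient in general. For linear and kernel models it can be replaced by minibatch gradient descent. Let $\phi$ map $\cS$ into the unit ball of a Hilbert space, and write $\phi_t=\phi(S_t)$. In batch $j$, let $h_t$ be $\langle\theta_j,\phi_t\rangle$ clipped to $[0,1]$, where
\[
\theta_1=0,\qquad\theta_{j+1}=\theta_j+\frac1b\sum_{t\in B_j}\bigl(Y_t-\langle\theta_j,\phi_t\rangle\bigr)\phi_t.
\]

\begin{proposition}\label{prop:lin}
With this forecaster, simultaneously for all vectors $\theta$,
\[
R_T\le C\sqrt{\bigl(KT+d^2\|\theta\|^2+d\,\cE_\theta\bigr)\ln K}+Cd\ln K,
\]
where $\cE_\theta=\E\sum_t(\mu_t(A_t)-\langle\theta,\phi_t\rangle)^2$.
\end{proposition}

The proof is in Appendix~\ref{app:lin}. With $p$-dimensional features, the algorithm takes amortized time $O(K+p)$ per round.

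\section{Lower Bounds}\label{sec:lower}

We state the basic constructions for a general delay sequence, where $Y_t$ arrives at the end of round $t+d_t$. A set $B$ of rounds is \emph{blind} if $t+d_t\ge\max B$ for all $t\in B$. No action in a blind set can depend on a loss from that set. Let $n(b)$ be the largest number of blind sets of size $b$ such that each one ends before the next begins. With fixed delay $d$, we have $n(d)\ge\lfloor T/d\rfloor\ge T/(2d)$. The next two results are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:easy}
The following bounds hold.
\begin{enumerate}
\item[(a)] If $\Gamma K\le T$, then $V_\Gamma\ge\omega\sqrt{\Gamma KT}/30$.
\item[(b)] With fixed delay, $V\ge\omega d/2$. With any delays, $V\ge\omega b/2$ if $n(b)\ge1$ and all members of $\cF$ agree on some state.
\item[(c)] If $\Gamma\le n(b)$, then $V_\Gamma\ge\e b\sqrt{\Gamma n(b)}/8$.
\end{enumerate}
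\end{lemma}

\begin{theorem}\label{thm:tree}
Let $1/(3\sqrt T)\le\gamma\le1$ and $1\le\Gamma\le m\le n(b)$. If $L_\gamma\ge m+3+\log_2(1/\gamma)$, then $V_\Gamma\ge\gamma b\sqrt{\Gamma m}/25$. This holds for $\e=0$, with losses that depend only on the state and are i.i.d.\ across rounds.
\end{theorem}

The adversary follows a random path in a tree and spends one blind set on each random turn. Two difficulties arise. First, the value of $f$ at a node of a shattered tree may reveal later turns. Exact trees prevent this. Second, the competing action needs a mean loss halfway between the two possible values, and $\cF$ need not provide a state with that loss. We balance the two actions by mixing in states from earlier nodes of the path.

\begin{corollary}\label{cor:fat}
For all $b,\Gamma\ge1$ and $\gamma\in(0,1]$,
\[
\gamma b\sqrt{\Gamma\min\{n(b),\fat_\gamma\}}\le C\sqrt{\ln T}\,\bigl(V_\Gamma+\Gamma b+\sqrt{\Gamma T}\bigr).
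\]
\end{corollary}
\begin{proof}
If $\gamma<T^{-1/2}$, the left side is at most $\sqrt{\Gamma T}$, because $b\,n(b)\le T$. Otherwise let $L=\min\{n(b),L_{\gamma/3}\}$. Lemma~\ref{lem:dim}(c) gives $\min\{n(b),\fat_\gamma\}\le CL\ln T$, so it suffices to bound $\gamma b\sqrt{\Gamma L}$. Put $m=\lfloor L/2\rfloor$ and $k=3+\log_2(3/\gamma)$. If $m\ge\max\{k,\Gamma\}$, then Theorem~\ref{thm:tree} with gap $\gamma/3$ gives $\gamma b\sqrt{\Gamma L}\le CV_\Gamma$. If not, then $L\le2k+2\Gamma+1$. Since $\gamma^2k\le C$, this gives $\gamma b\sqrt{\Gamma L}\le C\Gamma b$.
\end{proof}

We can now state the characterization.

\begin{corollary}[Minimax regret]\label{cor:main}
Let $\Phi=\sqrt{KT}+d+\fC_\cF(T,d)+\e\sqrt{dT}$. For every class $\cF$, all $2\le K\le T$, every fixed delay $1\le d\le T$ and every $\e\in[0,1]$,
\[
\frac{c\,\omega(\cF)}{\sqrt{\ln T}}\;\Phi\ \le\ V\ \le\ C\ln T\sqrt{\ln K}\;\Phi.
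\]
Moreover, $\fC_\cF(T,d)\ge\omega d$, so the term $d$ can be omitted for nondegenerate classes.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $N=K$. Lemma~\ref{lem:easy} gives $V\ge c\,\omega(\sqrt{KT}+d)$ and $V\ge c\,\e\sqrt{dT}$. Corollary~\ref{cor:fat} with $b=d$ and $\Gamma=1$ then gives $\omega\,\fC_\cF(T,d)\le C\sqrt{\ln T}\,V$.

For the last claim, let $0<\omega'<\omega$. There are $f,g,P,P'$ with $(f-g)(P)-(f-g)(P')\ge2\omega'$. So $f$ and $g$ differ by at least $\omega'$ on some state, and $\fat_{\omega'}\ge1$.
\end{proof}

The qualitative answer involves neither $\omega$ nor factors of $\ln T$.

\begin{corollary}[Dichotomy]\label{cor:dich}
Let $\e=0$.
\begin{enumerate}
\item[(a)] If $\fat_\gamma<\infty$ for all $\gamma>0$, then $\limsup_{T\to\infty}V/\sqrt T\le C\sqrt{K\ln K}$ for every fixed $d$.
\item[(b)] If $\fat_\gamma=\infty$ for some $\gamma>0$, then $V\ge\gamma\sqrt{dT}/107$ whenever $T\ge\gamma^{-2}$.
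\end{enumerate}
\end{corollary}
\begin{proof}
In (a), the number $J$ of scales depends only on $d$. The first bound of Theorem~\ref{thm:duel} therefore gives $d\,\Err\le CT+O_{d,\cF}(\ln T)$, and Theorem~\ref{thm:proxy} gives the claim. In (b), letting $m\to\infty$ in Lemma~\ref{lem:dim}(c) shows that $L_{\gamma/3}=\infty$. Apply Theorem~\ref{thm:tree} with gap $\gamma/3$, $b=d$ and $m=\lfloor T/d\rfloor$.
\end{proof}

\section{Examples and Extensions}\label{sec:ex}

\paragraph{Examples.}
We verify the table in the introduction. The functions attached to the paths of a $\gamma$-shattered tree are $\gamma$-separated in the supremum norm. So $2^{\fat_\gamma}$ is at most the $\gamma$-packing number of $\cF$.

\emph{Linear models.} Let $f(s)=(1+\langle\theta,s\rangle)/2$, with $\theta$ and $s$ in the unit ball of a nonzero Hilbert space. Take a shattered tree of depth $m$ and a random path with signs $\sigma_k$ and states $s_k$. Averaging the shattering inequalities gives $m\gamma\le\E\|\sum_k\sigma_ks_k\|\le\sqrt m$. Thus $1\le\fat_\gamma\le\gamma^{-2}$ for $\gamma\le1$, and $\fC_\cF(T,d)=d$.

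\emph{Lipschitz models.} For $1$-Lipschitz functions on $[0,1]^p$, we have $\fat_\gamma=\Theta(\gamma^{-p})$, with constants depending on $p$. A grid of spacing $\gamma$ gives the lower bound, and the entropy bound of \citet{kolmogorov1959} gives the upper bound. Up to constants, the best scale in \eqref{eq:rate} is $\gamma=1$ for $p\le2$ and $\gamma=(d/T)^{1/p}$ for $p>2$.

\emph{Finitely many states.} For $\cF=[0,1]^{[S]}$ with $S\ge2$, we have $S\le\fat_\gamma\le S\log_2(1+1/\gamma)$ for $\gamma\le1$. In this example and the previous two, $\omega=1$.

\emph{Binary models.} Here $\fat_\gamma$ equals the Littlestone dimension $L$ for all $\gamma\le1$. If $L\ge2$, the class has two distinct nonconstant members $f$ and $g$. Say $f(s)=1$ and $g(s)=0$. Let $P$ be the point mass at $s$, and let $P'$ be the even mixture of a state where $f=0$ and a state where $g=1$. This shows $\omega\ge1/2$. Thresholds on $[0,1]$ have $L=\infty$, so they give no help, although their VC dimension is one.

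\medskip
In the next two results, $\widetilde\Theta$ hides powers of $\ln T$ and a factor $\omega$ in the lower bound.

\paragraph{Switching regret.}
\citet{esposito2023} left regret against changing comparators for future work. It follows from the same theorems.

\begin{corollary}
For nondegenerate $\cF$ and fixed delay $d$, if $\Gamma K\le T$ and $\Gamma d^2\le KT$, then
\[
V_\Gamma=\widetilde\Theta\Bigl(\sqrt\Gamma\,\bigl(\sqrt{KT}+\fC_\cF(T,d)+\e\sqrt{dT}\bigr)\Bigr).
\]
\end{corollary}
\begin{proof}
The conditions give $\Gamma d\le\sqrt{\Gamma KT}\le T$, so $\Gamma\le n(d)$. For the upper bound, use Theorem~\ref{thm:upper} with $N\le(KT)^\Gamma$. For the lower bound, use Lemma~\ref{lem:easy}(a,c) and Corollary~\ref{cor:fat} with $b=d$.
\end{proof}

\paragraph{Non-uniform delays.}
Suppose the learner knows the delays $d_1,\dots,d_T\in\{0,\dots,T-1\}$. Let $b_{\max}$ be the largest size of a blind set.

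\begin{corollary}
For every nondegenerate $\cF$ and every such delay sequence,
\[
V+b_{\max}=\widetilde\Theta\Bigl(\sqrt{KT}+b_{\max}+\sup_{b\ge1,\ 0<\gamma\le1}\gamma b\sqrt{\min\{n(b),\fat_\gamma\}}+\e\max_{b\ge1}b\sqrt{n(b)}\Bigr).
\]
If all members of $\cF$ agree on some state, the left side can be replaced by $V$.
\end{corollary}
\begin{proof}
The lower bound and the last claim follow from Lemma~\ref{lem:easy} and Corollary~\ref{cor:fat}.

For the upper bound, give round $t$ the level $k=\lfloor\log_2(d_t+1)\rfloor$. For each $k$, cut time into intervals of length $2^k$, and call the level-$k$ rounds of the $j$-th interval a cell. Each cell is blind, and its losses arrive by the end of interval $j+2$. Group the nonempty cells by $k$, by $j$ modulo $3$, and by the power of two $b$ for which their size lies in $[b,2b)$.

There are $O(\ln^2T)$ groups, and each is a batched game with batch bound $2b$. Subsets of blind sets are blind, so a group has at most $n(b)$ cells and $T'\le2b\,n(b)$ rounds. Its misspecification is at most $\e^2T'$. Run \trend{} with \duel{} separately on each group, and sum the bounds of Theorems~\ref{thm:proxy} and~\ref{thm:duel}.
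\end{proof}

\section{Future Work}\label{sec:future}

Our guarantees hold in expectation, and a logarithmic gap separates the upper and lower bounds. The result for non-uniform delays assumes that the delays are known, and the result for switching regret assumes that $\Gamma$ is known and $\Gamma d^2\le KT$. We have not removed these restrictions. By Theorem~\ref{thm:proxy}, any efficient batched regression method gives an efficient bandit algorithm. It would be useful to know which classes, beyond linear ones, admit an efficient forecaster with the error of Theorem~\ref{thm:duel}.

\appendix

\section{Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
(a) In an exact tree, a right turn has $f(s)\ge y^+$, and a left turn has $f(s)<y^-+\alpha\le y^+-(\gamma-\alpha)$. So the tree is $(\gamma-\alpha)$-shattered with thresholds $y^+-(\gamma-\alpha)/2$.

(b) If $L_\gamma\ge m$, use the $|\cY|^m$ fixed output sequences. Otherwise, for $\cV\subseteq\cF$ write $\cV_{s,y}=\{f\in\cV:\bar f(s)=y\}$. We define one predictor for each list of at most $L_\gamma$ corrections $(t,y)\in[m]\times\cY$ with distinct times. There are at most $(1+m|\cY|)^{L_\gamma}$ such lists.

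The predictor starts with $\cV=\cF$. At step $t$, if the list contains a pair $(t,y)$, it outputs $y$ and replaces $\cV$ by $\cV_{S_t,y}$. Otherwise it outputs a default value $y^*$ that maximizes $L_\gamma(\cV_{S_t,y})$, with ties broken in a fixed way.

Given $f$ and the states, build a list by inserting $(t,\bar f(S_t))$ whenever $|y^*-\bar f(S_t)|\ge\gamma$. Then $f$ always stays in $\cV$, and all outputs are accurate enough. Each insertion decreases $L_\gamma(\cV)$. Indeed, if it did not, then $\cV_{S_t,\bar f(S_t)}$ and $\cV_{S_t,y^*}$ would both have exact trees of depth $L_\gamma(\cV)$. Joining them under a root with state $S_t$ would give a deeper tree for $\cV$. So the list has at most $L_\gamma$ entries.

(c) Take a $3\gamma$-shattered tree of depth $m$. To each path, assign a predictor from (b) that tracks the function of that path on the states of that path. Two paths have the same states up to and including the node where they split. At that node their rounded values differ by at least $3\gamma-\alpha\ge2\gamma$. So they are assigned different predictors, and $2^m\le(1+m|\cY|)^{L_\gamma}$.
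\end{proof}

The next lemma is the gradient descent analysis of \citet{zinkevich2003}, with a decay term whose contribution we keep.

\begin{lemma}\label{lem:tilt}
Let $\beta>0$, $m\le b$ and $x_1,\dots,x_m\in\mathbb R$. Let $v_1=0$, and let $v_{t+1}$ be $(1-\frac1{4b})v_t+\beta x_t$ clipped to $[-\frac12,\frac12]$. For every $u\in[-\frac12,\frac12]$,
\[
\sum_t(u-v_t)x_t\le\frac{u^2}\beta+\beta\sum_tx_t^2-\frac1{16\beta b}\sum_tv_t^2.
\]
\end{lemma}
\begin{proof}
Let $\kappa=1/(4b)\le1/4$. Clipping does not increase the distance to $u$, so
\begin{align*}
(v_{t+1}-u)^2-(v_t-u)^2&\le2(v_t-u)(\beta x_t-\kappa v_t)+2\beta^2x_t^2+2\kappa^2v_t^2\\
&\le-2\beta(u-v_t)x_t+\kappa u^2+2\beta^2x_t^2-\tfrac\kappa2v_t^2.
\end{align*}
The second line uses $2uv_t\le u^2+v_t^2$ and $2\kappa^2\le\kappa/2$. Sum over $t$, divide by $2\beta$, and use $1+\kappa m\le2$.
\end{proof}

\section{Proofs for the Regret Analysis}

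\subsection{Regret of \trend{} (Theorem~\ref{thm:proxy})}\label{app:proxy}

Let $\E_t$ denote expectation given everything before round $t$, including losses not yet delivered. Define, coordinatewise in $i\in[N]$,
\[
r_t=Y_tz_t,\qquad x_t=h_tz_t,\qquad\delta_t=\E_t[r_t-x_t],\qquad\xi_t=r_t-x_t-\delta_t.
\]

\paragraph{Step 1: moments.}
Fix a batch $j$ and write $q=q_j$ and $\eta=\eta_j$. Since $|v_t(i)|\le1/2$, we have $q(i)\le3w_t(i)$. In particular, $z_t$ is bounded given the history before the batch. For any function $\psi$ on $[K]$,
\begin{equation}\label{eq:iw}
\E_t[\psi(A_t)z_t(i)]=\sum_ap_t(a)\psi(a)-\psi(\pi_t(i)).
\end{equation}
Thus $\E_tr_t(i)=\E_t\mu_t(A_t)-\mu_t(\pi_t(i))\in[-1,1]$, and the regret against sequence $i$ equals $\E\sum_j\hat R_j(i)$. Since $\E_tz_t(i)^2\le1/p_t(\pi_t(i))$,
\begin{equation}\label{eq:var}
\sum_iq(i)\,\E_tz_t(i)^2\le3K.
\end{equation}
Now take $\psi(a)=\E_t[\mu_t(A_t)-h_t\mid A_t=a]$ in \eqref{eq:iw}, so that its left side is $\delta_t(i)$. Then $\sum_iw_t(i)\delta_t(i)^2$ is the variance of $\psi$ under $p_t$. By Jensen's inequality,
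\begin{equation}\label{eq:bias}
\sum_iq(i)\delta_t(i)^2\le3\,\E_t\bigl(h_t-\mu_t(A_t)\bigr)^2.
\end{equation}
On every outcome, $\sum_iw_t(i)z_t(i)=0$. Equivalently,
\begin{equation}\label{eq:zero}
\sum_iq(i)z_t(i)=-\sum_iq(i)v_t(i)z_t(i).
\end{equation}
Let $W_t=-\sum_iq(i)v_t(i)\xi_t(i)$. By \eqref{eq:zero}, $W_t$ is the centered version of $(Y_t-h_t)\sum_iq(i)z_t(i)$. The last sum lies in $[-2,1]$ because $q\le3w_t$. Hence $\E_tW_t=0$ and $\E_tW_t^2\le4$.

\paragraph{Step 2: one batch.}
In this step, sums over $t$ run over $B_j$. Since $r_t(i)\le1$, we have $\hat R_j(i)\le b$ and $G_j\le b$. Also $\eta\le1/(8b)$. Using $e^y\le1+y+y^2$ for $y\le1$, then $\ln(1+y)\le y$, and then \eqref{eq:zero}, we get
\begin{equation}\label{eq:gap}
G_j\le\sum_iq(i)\Bigl(\eta\hat R_j(i)^2-\sum_tv_t(i)r_t(i)\Bigr).
\end{equation}
Fix $i$ and drop it from the notation. Put
\[
\bar R=\sum_t\E_tr_t,\qquad M=\sum_t(r_t-\E_tr_t),\qquad M'=\sum_t(x_t-\E_tx_t).
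\]
Then $\hat R_j=\bar R+M$ and $\sum_tx_t=\bar R-\sum_t\delta_t+M'$.

Let $\beta=16\eta$ and $u=4\eta\bar R$. Since $|\bar R|\le b$, we have $|u|\le1/2$. Lemma~\ref{lem:tilt} is deterministic, so it applies to this random $u$. Combining it with $-v_t\delta_t\le v_t^2/(16\beta b)+4\beta b\delta_t^2$ gives
\[
-\sum_tv_t(x_t+\delta_t)\le-u\sum_tx_t+\frac{u^2}\beta+\beta\sum_tx_t^2+4\beta b\sum_t\delta_t^2.
\]
By the inequalities of Young and Cauchy--Schwarz,
\[
-u\sum_tx_t=-u\bar R+u\sum_t\delta_t-uM'\le-u\bar R+\frac{u^2}\beta+\frac{\beta b}2\sum_t\delta_t^2+\frac\beta2M'^2.
\]
Our choice of $u$ gives $-u\bar R+2u^2/\beta=-2\eta\bar R^2$. This cancels the first term in $\eta\hat R_j^2\le2\eta\bar R^2+2\eta M^2$. Substituting into \eqref{eq:gap}, with $r_t=x_t+\delta_t+\xi_t$, we obtain
\begin{equation}\label{eq:key}
G_j\le\eta_jQ_j+\sum_{t\in B_j}W_t,
\end{equation}
where
\[
Q_j=\sum_iq(i)\Bigl(2M(i)^2+8M'(i)^2+16\sum_tx_t(i)^2+72b\sum_t\delta_t(i)^2\Bigr)\ge0.
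\]
The distribution $q$ is fixed before the batch, and martingale increments are orthogonal. Also $|r_t(i)|$ and $|x_t(i)|$ are at most $|z_t(i)|$. So \eqref{eq:var} and \eqref{eq:bias} show that $Q=\sum_jQ_j$ satisfies
\begin{equation}\label{eq:Q}
\E Q\le78KT'+216\,b\,\Err.
\end{equation}
Let $W^*$ be the largest absolute partial sum of the $W_t$ over the whole game. Doob's $L^2$ inequality gives $\E W^*\le4\sqrt{T'}$.

\paragraph{Step 3: the learning rate.}
Let $\Psi_j(\eta)=\eta^{-1}\ln\bigl(N^{-1}\sum_i\exp(\eta\sum_{k\le j}\hat R_k(i))\bigr)$. By the power mean inequality, $\Psi_j$ is nondecreasing in $\eta$. We have $\Psi_0=0$ and $\Psi_j(\eta_j)=\Psi_{j-1}(\eta_j)+G_j$. The rates $\eta_j$ are nonincreasing, so $\Psi_n(\eta_n)\le\sum_jG_j$. With $U=U_{n+1}$, it follows that
\[
\max_i\sum_j\hat R_j(i)\le\frac{\ln N}{\eta_n}+\sum_jG_j\le2U.
\]
Suppose that $U>8b\ln N$. Then $b<U/4$, and $U=G_1+\dots+G_m$ for some $m$. Let $k$ be the first index with $G_1+\dots+G_k\ge U/2$. This partial sum is at most $U/2+b<3U/4$, so $k<m$. For $j>k$ we have $\eta_j\le2(\ln N)/U$. By \eqref{eq:key},
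\[
\frac U4\le\sum_{j=k+1}^mG_j\le\frac{2Q\ln N}U+2W^*,
\]
which gives $U\le\sqrt{8Q\ln N}+8W^*$.

In all cases, then, $U\le8b\ln N+\sqrt{8Q\ln N}+8W^*$. The regret is at most
\[
2\,\E U\le16b\ln N+2\sqrt{8\,\E[Q]\ln N}+64\sqrt{T'}.
\]
Inserting \eqref{eq:Q} and using $K\ln N\ge1$ completes the proof. \qed

\subsection{Error of \duel{} (Theorem~\ref{thm:duel})}\label{app:duel}

Write $m_t=\mu_t(A_t)$. Let $\cH_j$ be generated by the history before batch $j$ together with the actions and states of batch $j$. These actions do not depend on the loss vectors of the batch. So, given $\cH_j$, the losses $(Y_t)_{t\in B_j}$ are independent with means $m_t$. Fix $f\in\cF$ and put $e_t=\max_a|\mu_t(a)-f(s_t(a))|$.

\paragraph{Step 1: one scale.}
Fix $\gamma=\gamma_k$ and let $\lambda=1/(\gamma b)$. Since $\gamma^2b\ge1/4$, we have $\lambda\le4\gamma$. For $g,g'\in\cN_\gamma$, define the $\cH_j$-measurable quantities
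\begin{gather*}
D_j(g,g')=\sum_{t\in B_j}|\chi_t(g,g')|,\qquad
O_j(g)=\sum_{t\in B_j}\bigl(|m_t-g_t|-2\gamma\bigr)_+,\\
F_j(g)=\bigl|\{t\in B_j:|\hat g^{\,k}_t-g_t|\ge8\gamma\}\bigr|.
\end{gather*}
With $\chi_t=\chi_t(g,g')$, we have
\[
\chi_t\Bigl(m_t-\frac{g_t+g'_t}2\Bigr)\ge|\chi_t|\bigl(4\gamma-|m_t-g_t|\bigr)\ge2\gamma|\chi_t|-\bigl(|m_t-g_t|-2\gamma\bigr)_+.
\]
Hoeffding's lemma therefore gives
\[
\E\bigl[e^{-Z_j(g,g')}\bigm|\cH_j\bigr]\le\exp\bigl(-2\lambda\gamma D_j+\lambda O_j+\lambda^2D_j/8\bigr)\le\exp\bigl(-D_j/b+\lambda O_j\bigr).
\]
By convexity of $1/y$,
\[
\frac{\nu_j(g)}{\nu_{j+1}(g)}\le\sum_{g'}\nu_j(g')\,\frac{1+e^{-Z_j(g,g')}}2.
\]
We have $O_j\ge0$ and $D_j\le b$, and $(1+e^{-y})/2\le1-y/4$ for $y\in[0,1]$. Hence
\[
\E\Bigl[\frac{\nu_j(g)}{\nu_{j+1}(g)}\Bigm|\cH_j\Bigr]\le e^{\lambda O_j(g)}\Bigl(1-\frac1{4b}\sum_{g'}\nu_j(g')D_j(g,g')\Bigr)\le\exp\Bigl(\lambda O_j(g)-\frac{F_j(g)}{8b}\Bigr).
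\]
The last step uses the median. In a round counted by $F_j(g)$, at least half of the mass of $\nu_j$ is on predictors $g'$ with $|g'_t-g_t|\ge8\gamma$.

Let $\Lambda(g)=\sum_j\bigl(F_j(g)/(8b)-\lambda O_j(g)\bigr)$. Iterating the last inequality gives $\E[e^{\Lambda(g)}/\nu_{n+1}(g)]\le|\cN_\gamma|$ for each $g$. Use $\nu_{n+1}(g)\le1$, sum over $g$, and apply Jensen's inequality to get
\[
\E\max_{g\in\cN_\gamma}\Lambda(g)\le2\ln|\cN_\gamma|.
\]
The maximum is inside the expectation, so we may choose $g$ according to the realized states. Choose it with $|g_t-f(S_t)|\le\gamma$ for all $t$. Then $(|m_t-g_t|-2\gamma)_+\le(e_t-\gamma)_+$, and every round with $f(S_t)\notin I_{t,k}$ is counted by $\sum_jF_j(g)$. So the number $X_k\le T'$ of such rounds satisfies
\begin{equation}\label{eq:mist}
\E X_k\le\min\bigl\{T',\ 16b\ln|\cN_{\gamma_k}|\bigr\}+\frac8{\gamma_k}\sum_t(e_t-\gamma_k)_+.
\end{equation}

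\paragraph{Step 2: all scales.}
If $f(S_t)\in I_{t,0}\cap\dots\cap I_{t,k}$, then $h_t\in I_{t,k}$, and so $|h_t-f(S_t)|\le18\gamma_k$. Considering the first scale, if any, whose interval misses $f(S_t)$, we obtain
\[
\sum_t\bigl(h_t-f(S_t)\bigr)^2\le18^2\gamma_J^2T'+36^2\sum_{k=1}^J\gamma_k^2X_k.
\]
Take expectations and insert \eqref{eq:mist}, \eqref{eq:cover} and $\gamma_J^2\le1/b$. The misspecification terms satisfy
\[
\sum_k\gamma_k(e_t-\gamma_k)_+\le e_t\sum_{k:\gamma_k<e_t}\gamma_k\le2e_t^2.
\]
Finally, $(h_t-m_t)^2\le2(h_t-f(S_t))^2+2e_t^2$. Taking the infimum over $f$ proves the first bound. Only the rounds of the batched game contribute to $\cE$ here.

For the second bound, the definition of $\fC_\cF$ at scale $\gamma_k/2$ gives
\[
b\gamma_k^2\min\{T',\ b\,\fat_{\gamma_k/2}\ln T\}\le C\,\fC_\cF(T',b)^2\ln T.
\]
There are $J\le C\ln T$ such terms. \qed

\subsection{Linear forecaster (Proposition~\ref{prop:lin})}\label{app:lin}

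Keep $m_t$ and $\cH_j$ as above. For $t\in B_j$, let $a_t=m_t-\langle\theta_j,\phi_t\rangle$ and $e_t=m_t-\langle\theta,\phi_t\rangle$, so that $\langle\theta_j-\theta,\phi_t\rangle=e_t-a_t$. Given $\cH_j$, the variables $Y_t-m_t$ are independent and centered, with variance at most $1/4$. Also $\|\sum_{t\in B_j}a_t\phi_t\|^2\le b\sum_{t\in B_j}a_t^2$. Therefore
\[
\E\bigl[\|\theta_{j+1}-\theta\|^2\bigm|\cH_j\bigr]\le\|\theta_j-\theta\|^2+\frac1b\sum_{t\in B_j}(2a_te_t-a_t^2)+\frac{|B_j|}{4b^2}.
\]
Use $2a_te_t-a_t^2\le2e_t^2-a_t^2/2$ and telescope. Clipping only reduces the error, so
\[
\Err\le\E\sum_ta_t^2\le2b\|\theta\|^2+4\cE_\theta+\frac{T'}{2b}.
\]
Apply Theorem~\ref{thm:proxy} to both games, with $b=d$ and $N=K$. \qed

\section{Proofs for the Lower Bounds}\label{app:lower}

It suffices to bound the average regret under a distribution over instances. We use the following fact twice. Split $m\ge\Gamma$ independent uniform signs $\sigma_j$ into $\Gamma$ consecutive groups, each of size at least $\lfloor m/\Gamma\rfloor\ge m/(2\Gamma)$. A sum of $k$ such signs has expected absolute value at least $\sqrt{k/2}$ \citep{szarek1976}. By symmetry,
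\begin{equation}\label{eq:kh}
\sum_{\text{groups }H}\E\Bigl(-\sum_{j\in H}\sigma_j\Bigr)_+\ge\frac{\sqrt{\Gamma m}}4.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:easy}]
For (a) and (b) we may assume $\omega>0$. Fix $0<\omega'<\omega$, and take $f,g,P,P'$ for which both differences in the definition of $\omega$ are at least $\omega'$. We let $\omega'\to\omega$ at the end.

(a) There are states $s^0$ and $s^1$ with $f(s^1)-f(s^0)\ge\omega'$. Given a table of binary losses, map each action to $s^0$ or $s^1$ according to its entry, and use the deterministic losses $f(s_t(a))$. The learner sees exactly the bandit feedback of the table.

For $T_0\ge K$ rounds, there is a distribution over binary tables on which every algorithm has expected regret at least $\sqrt{KT_0}/20$ \citep[Theorem~5.1]{auer2002}. Concatenate $\Gamma$ independent tables with $T_0=\lfloor T/\Gamma\rfloor$, and pad with zeros. The regret is at least $\omega'\Gamma\sqrt{KT_0}/20\ge\omega'\sqrt{\Gamma KT}/30$.

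(b) In each of the first $d$ rounds, independently draw the state of action $1$ from $P$ and a common state for the other actions from $P'$. In all other rounds, map all actions to one fixed state. The losses are given deterministically by $f$ or by $g$. The expected number $k$ of plays of action $1$ in the first $d$ rounds is the same in both cases. The regret is at least $\omega'k$ under $f$ and at least $\omega'(d-k)$ under $g$. If $f$ and $g$ agree on the fixed state, the other rounds reveal nothing, and the argument applies to any blind set.

(c) Take any $f\in\cF$ and map all actions to one state $s$. Choose an interval $[y-\e/2,\,y+\e/2]\subseteq[0,1]$ that contains $f(s)$. On the $j$-th of $m=n(b)$ ordered blind sets, give action $1$ the loss $y+\sigma_j\e/2$. All other losses equal $y$. Actions in the $j$-th set are independent of $\sigma_j$, so the learner's expected loss is $yT$. The comparator picks the better of actions $1$ and $2$ on each group. By \eqref{eq:kh}, it gains at least $\e b\sqrt{\Gamma m}/8$ in expectation.
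\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Fix ordered blind sets $B_1,\dots,B_m$ of size $b$. Fix also an exact tree with gap $\gamma$ and finite depth at least $m+3+\log_2(1/\gamma)$.

\emph{The path.} Turn left at the root. At a later node $(s,y^-,y^+)$, let $y^{\rm lo}$ and $y^{\rm hi}$ be the smallest and largest values selected so far. Let $s^{\rm lo}$ and $s^{\rm hi}$ be the states at which they were selected, and let $\rho=y^{\rm hi}-y^{\rm lo}$. Call the node \emph{free} if both $y^-$ and $y^+$ lie in $[y^{\rm lo}-\rho,\ y^{\rm hi}+\rho]$. At the $j$-th free node, select $y^{\sigma_j}$, where $\sigma_j$ is a fresh uniform sign. At a node that is not free, select the value farther from $[y^{\rm lo},y^{\rm hi}]$. Break all ties in a fixed way.

The second node is not free, and after it $\rho\ge\gamma/2$. Each later node that is not free at least doubles $\rho$, and $\rho\le1$ always. So at most $3+\log_2(1/\gamma)$ nodes are not free, counting the root. The path therefore meets $m$ free nodes. After the $m$-th one, turn left until a leaf is reached, and let $f\in\cF$ realize the path.

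\emph{The mappings.} In an \emph{idle} round, all actions map to the state at the root. Rounds outside the blind sets are idle.

For $B_j$, use the $j$-th free node, with the quantities $y^{\rm lo},y^{\rm hi},s^{\rm lo},s^{\rm hi},\rho$ as they stand on arrival there. These depend only on $\sigma_1,\dots,\sigma_{j-1}$. Write $(y^-+y^+)/2=y^{\rm lo}+\tau\rho$, where $\tau\in[-1,2]$. Each round of $B_j$ is generated from its own independent seed. It is idle with probability $1-\gamma/(y^+-y^-)$. Otherwise:
\begin{itemize}
\item action $1$ maps to $s$, $s^{\rm lo}$ or $s^{\rm hi}$, each with probability $1/3$;
\item all other actions map to a common state, which is $s^{\rm hi}$ with probability $(1+\tau)/3$ and $s^{\rm lo}$ otherwise.
\end{itemize}
Given the signs, in a round that is not idle, the mean of $\bar f$ for the other actions is $y^{\rm lo}+(1+\tau)\rho/3$. For action $1$ it is this number plus $\sigma_j(y^+-y^-)/6$. So $\Delta_t=\bar f(s_t(1))-\bar f(s_t(2))$ vanishes outside the blind sets and satisfies
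\begin{equation}\label{eq:delta}
\E[\Delta_t\mid\sigma_1,\dots,\sigma_m]=\sigma_j\gamma/6\qquad(t\in B_j).
\end{equation}

\emph{The rounded game.} Let $\zeta_1,\dots,\zeta_T$ be independent and uniform on $[0,1]$. Consider first the losses $\ell_t(a)=\one[\zeta_t\le\bar f(s_t(a))]$, and let $t\in B_j$. All states seen before round $t$ are determined by $\sigma_1,\dots,\sigma_{j-1}$ and earlier seeds. Since $B_j$ is blind, every loss delivered before round $t$ comes from an earlier blind set or from an idle round. The mean of such a loss is a value selected before the $j$-th free node.

Thus $A_t$ is independent of $\sigma_j$ and of the seed of round $t$, given the earlier signs. By \eqref{eq:delta}, $\E[\one[A_t=1]\Delta_t]=0$. The learner therefore has the same expected loss as action $2$.

Split the blind sets into $\Gamma$ groups as in \eqref{eq:kh}. The comparator picks the better of actions $1$ and $2$ on each group. By Jensen's inequality given the signs, followed by \eqref{eq:delta} and \eqref{eq:kh}, the average regret is at least
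\[
\sum_{\text{groups }H}\E\Bigl(-\sum_{j\in H}\sum_{t\in B_j}\Delta_t\Bigr)_+\ge\frac{\gamma b\sqrt{\Gamma m}}{24}.
\]

\emph{Removing the rounding.} Now use $\ell_t(a)=\one[\zeta_t\le f(s_t(a))]$. Given the signs and the seeds of the mappings, this is a $0$-accurate instance with i.i.d.\ state losses. Run both games with the same randomness. Since $0\le f-\bar f<\alpha$, the learner takes the same actions in both, except with probability at most $T\alpha$. So its expected cumulative mean loss falls by at most $T^2\alpha$, and that of the comparator rises by at most $T\alpha$. The average regret is therefore at least
\[
\frac{\gamma b\sqrt{\Gamma m}}{24}-2T^2\alpha\ge\frac{\gamma b\sqrt{\Gamma m}}{25},
\]
because $2T^2\alpha=2\cdot10^{-4}\,T^{-2}\le\gamma/600$ when $\gamma\ge1/(3\sqrt T)$.
\end{proof}

\end{document}
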